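# Lower Bounds for the Imbalance of Arbitrary Randomization Procedures with a Diverging Number of Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao and Zhang (2026) showed that two classes of covariate-adaptive randomization procedures stop improving on the order of complete randomization once the feature dimension $q$ is $\Omega(n)$, and asked whether another procedure can do better. We prove lower bounds for every procedure, including those that see all covariates in advance. Under their moment and eigenvalue conditions, and for every allocation ratio, the mean squared imbalance is $\Omega(nq)$ when $q=\Omega(n)$.

Under equal allocation, we only need i.i.d. features with a finite second moment matrix of rank $r\ge2$. The expected Mahalanobis imbalance is then at least $e^{-1}4^{-\{n+C\log^2(n+r)\}/(r-1)}$ times that under complete randomization. Gaussian features attain this bound asymptotically, constant included, when $n/q\to\infty$ and $n/q\le\frac14\log_2n$.

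For a general allocation ratio $\pi$, keep the conditions on the eigenvalues and on the fourth moment of the norm. The moment condition on one-dimensional projections can then be dropped if and only if $\pi$ is not an algebraic integer. For allocation $1:\sqrt2$, for example, we construct isotropic features that a nonsequential procedure balances exactly, with probability tending to one, when $n$ is a large enough multiple of $q$.

## 1 Introduction

Covariate-adaptive randomization (CAR) makes treatment groups comparable by letting assignments depend on baseline covariates. Minimization (Pocock and Simon, 1975) and its extensions to general feature maps (Ma et al., 2024; Liu et al., 2025; Zhang, 2026) assign units one at a time. Rerandomization (Morgan and Rubin, 2012) and the Gram–Schmidt walk (Harshaw et al., 2024) use all covariates at once.

Recently, Tao and Zhang (2026) studied imbalance-efficient and imbalance-robust CAR with $n$ units and a diverging number $q$ of features. Both have mean squared imbalance $o(nq)$ when $q=o(n)$. When $q=\Omega(n)$, both have the order $nq$ of complete randomization (CR). Their concluding section asks whether some other procedure performs well in this regime. Their lower bound uses the independence of the next unit from the current imbalance, so it does not reach procedures that see the whole sample.

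Existing lower bounds for such procedures are mainly of two kinds. The first is a union bound over the $2^n$ assignments, which gives the scale $\sqrt n\,2^{-n/q}$ per coordinate (Karmarkar et al., 1986; Costello, 2009; Turner et al., 2020). It needs exponentially small anti-concentration probabilities, as provided by Gaussian features or bounded densities. These can fail for discrete features, where parity becomes the obstruction (Franks and Saks, 2020; Altschuler and Niles-Weed, 2022). The second uses the least eigenvalue of the Gram matrix (Kunisky and Zhang, 2023), which vanishes when $n>q$.

Other recent results concern different settings. The bounds of Fiedler et al. (2026) and Jo and Lee (2026) are for sequential procedures and independent coordinates. Those of Cytrynbaum (2026) are minimax bounds over nonparametric outcome classes. Wang and Li (2022, 2023) analyze rerandomization in growing dimension through Gaussian approximation. We know of no earlier bound with the Gaussian exponent that holds for every feature distribution.

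This paper gives such a bound and answers the question above. It makes three contributions.

1. Under equal allocation, we bound the imbalance of any procedure in terms of the second moment matrix and the entropy that the procedure gives up. The bound is essentially the Gaussian first moment bound, but it holds without any Gaussian approximation. It is asymptotically exact in an explicit range.
2. Under the assumptions of Tao and Zhang, we show for every allocation ratio that no procedure improves on the order $nq$ when $q=\Omega(n)$.
3. We determine the allocation ratios for which their projection moment condition is needed for this conclusion. They are exactly the algebraic integers.

Section 2 sets up the problem. Sections 3 and 4 treat equal and general allocation, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Framework and Notation

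### 2.1 General Framework

Unit $i$ has covariates $X_i$, features $\phi_i=\phi(X_i)\in\mathbb R^q$ and assignment $T_i\in\{0,1\}$. The target ratio $\pi\in(0,1)$ is fixed, while $q$ and the law of $\phi_i$ may depend on $n$. Put
$$\Lambda_n=\sum_{i=1}^n(T_i-\pi)\phi_i,\qquad \mathrm{Imb}_n=\|\Lambda_n\|^2 .$$
A *procedure* is any conditional law of $T=(T_1,\dots,T_n)$ given $X_1,\dots,X_n$. It need not be sequential, unbiased or efficiently computable. Under CR, the $T_i$ are i.i.d. Bernoulli$(\pi)$ and independent of the covariates.

**Assumption 1.** The $X_i$ are i.i.d. copies of $X$, and $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$ is finite. Its rank is denoted by $r$.

**Assumption 2.** The nonzero eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, $r\asymp q$, and $\mathbb E\|\phi(X)\|^4=O(q^2)$.

**Assumption 3.** $\sup_{\|u\|=1}\mathbb E[\{u^\top\phi(X)\}^4]\le M_4$ for a constant $M_4$.

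The assumptions of Tao and Zhang (2026) imply all three. We also use the relative Mahalanobis imbalance
$$V_n=\frac{\mathbb E[\Lambda_n^\top\Sigma^+\Lambda_n]}{\pi(1-\pi)nr},$$
which equals one under CR. If the nonzero eigenvalues of $\Sigma$ are at least $\lambda_0$, then $\mathbb E[\mathrm{Imb}_n]\ge\lambda_0\pi(1-\pi)nrV_n$.

The *entropy deficit* of a procedure is
$$\mathcal I_n=n\log2-H(T\mid X_1,\dots,X_n)\in[0,n\log2].$$
For example, choosing among $L$ uniformly distributed candidate assignments gives $\mathcal I_n\le\log L$.

### 2.2 Notation

The symbols $O$, $o$, $\Omega$ and $\asymp$ have their usual meanings as $n\to\infty$. We write $\Sigma^+$ for the Moore–Penrose inverse, $H$ for entropy, $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information. Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$. Positive constants $c,C$ may change from line to line.

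Let $\psi(w)=w-1-\log w$ on $(0,1]$, and let $v:[0,\infty)\to(0,1]$ be its inverse. Then $v(x)\ge e^{-1-x}$, and $v(x)\sim e^{-1-x}$ as $x\to\infty$.

## 3 Equal Allocation

Throughout this section, $\pi=1/2$.

### 3.1 Lower Bounds for the Imbalance Measure

**Theorem 3.1.** Suppose that Assumption 1 holds and $n\ge2$. For any procedure and any positive semidefinite matrix $B$, put $R=\mathcal I_n+2\mathbb E[\Lambda_n^\top B\Lambda_n]$. Then, with an absolute constant $C$,
$$R+C\log^2(n+R)\ \ge\ \tfrac12\log\det(I+nB\Sigma)-\tfrac12\log\{1+\operatorname{tr}(B\Sigma)\}.$$
If instead the sample size is an independent Poisson variable $N$ with mean $n$, and the entropy in $\mathcal I_n$ is also conditioned on $N$, then
$$R\ \ge\ \tfrac12\log\det(I+nB\Sigma).$$

Taking $B$ proportional to $\Sigma^+$ gives the following bound.

**Theorem 3.2.** Suppose that Assumption 1 holds and $n,r\ge2$. With an absolute constant $C$, every procedure satisfies
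$$V_n\ \ge\ v\!\left(\frac{2\mathcal I_n+C\log^2(n+r)}{r-1}\right)\ \ge\ e^{-1}\,4^{-\{n+C\log^2(n+r)\}/(r-1)} .$$

The quantity $r\psi(w)/2$ is the relative entropy of $\mathcal N(0,wI_r)$ with respect to $\mathcal N(0,I_r)$. Up to the stated corrections, therefore, no feature distribution lets a procedure reduce imbalance at a lower entropy cost than the Gaussian calculation predicts. The restriction $r\ge2$ is necessary, because $\phi\equiv1$ can be balanced exactly for even $n$.

**Remark 3.1.** The proof uses an exact identity. Two assignments of a sample split it into the units on which they agree and those on which they disagree. This relates a sample to two samples of about half its size. Iteration transfers the problem to arbitrarily large samples in the same dimension, where the central limit theorem applies.

The identity is an analogue of Riemann's duplication formula for theta functions, which Regev and Stephens-Davidowitz (2017) used for Gaussian measures on lattices. Related links between parity and volume appear in Lovász et al. (1986) and Guruswami et al. (2005).

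### 3.2 Attainability

**Theorem 3.3.** Let $q\to\infty$, $q=o(n)$ and $0\le h_n\le n\log2$. Put $v_n=v(2h_n/q)$ and suppose that $qv_n\to\infty$.

(i) If $\phi(X)\sim\mathcal N(0,I_q)$, some procedure has $\mathcal I_n\le h_n$ and $V_n\le\{1+o(1)\}v_n$.

(ii) If also $\log^2n=o(q)$, then for every feature law satisfying Assumption 1 with $r=q$, every procedure with $\mathcal I_n\le h_n$ has $V_n\ge\{1-o(1)\}v_n$.

Part (i) is a second moment calculation in the manner of Turner et al. (2020), included to show that Theorem 3.2 is sharp. Take $h_n=n\log2$, with $n/q\to\infty$ and $n/q\le\frac14\log_2n$. Then the infimum of $V_n$ over all procedures and all feature laws of rank $q$ is
$$\{1+o(1)\}\,e^{-1}4^{-n/q}.$$

### 3.3 Estimation of Treatment Effect

Suppose that $Y_i(a)=a\tau+\phi_i^\top\beta+e_i$, where the $e_i$ are i.i.d. with mean zero and variance $\sigma^2$ and are independent of the covariates and assignments. If the two groups have equal size, the difference-in-means estimator satisfies
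$$n\mathbb E(\widehat\tau-\tau)^2=4\sigma^2+16n^{-1}\mathbb E(\Lambda_n^\top\beta)^2 .$$
Averaging over a $\Sigma$-orthonormal family of $r$ vectors $\beta$ gives
$$\sup_{\beta^\top\Sigma\beta=1}n\mathbb E(\widehat\tau-\tau)^2\ge4\sigma^2+4V_n .$$
By Theorem 3.2, when $r=\Omega(n)$, no such procedure approaches the perfect-balance value $4\sigma^2$ uniformly in $\beta$, whatever the covariate distribution.

## 4 General Allocation Ratios

### 4.1 With the Projection Moment Condition

**Theorem 4.1.** Let $\pi\in(0,1)$. Suppose that Assumptions 1–3 hold and $\alpha=\limsup n/r<\infty$. Then every sequence of procedures satisfies
$$\liminf_{n\to\infty}\frac{\mathbb E[\mathrm{Imb}_n]}{nr}\ge e^{-C(1+\alpha)},$$
where $C$ depends only on $\pi$, $\lambda_0$ and $M_4$.

In particular, $\mathbb E[\mathrm{Imb}_n]=\Omega(nq)$ whenever $q=\Omega(n)$. The threshold found by Tao and Zhang (2026) for two classes of procedures thus applies to all procedures.

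### 4.2 Without the Projection Moment Condition

Assumption 3 excludes features that are rarely active, such as normalized indicators of many strata. Theorem 3.2 does not need it, and one might expect the same for every $\pi$. This is false. Recall that an *algebraic integer* is a root of a monic polynomial with integer coefficients.

**Theorem 4.2.** (i) Suppose that $\pi$ is not an algebraic integer. Under Assumptions 1 and 2, if $q=\Omega(n)$, then every sequence of procedures has $\mathbb E[\mathrm{Imb}_n]=\Omega(nq)$.

(ii) Suppose that $\pi$ is an algebraic integer. There are constants $c,C>0$, depending only on $\pi$, with the following property. For every $q\ge C$, there is a finitely supported feature law with mean zero, $\Sigma=I_q$ and $\|\phi(X)\|^2\le Cq$, such that for every $n\ge Cq$ some procedure satisfies
$$\mathbb P\Big(\Lambda_n=0,\ \Big|\sum_{i=1}^nT_i-\pi n\Big|\le1\Big)\ge1-q^{-cn/q},\qquad \mathbb E[\mathrm{Imb}_n]\le q^{-cn/q}.$$

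Part (i) covers every rational ratio and every transcendental ratio. Part (ii) covers $\pi=\sqrt2-1$, the Neyman allocation $1:\sqrt2$ for outcome variances in the ratio $1:2$. Its features satisfy Assumptions 1 and 2, yet the imbalance tends to zero with $q$ proportional to $n$.

## 5 Examples

### 5.1 Discrete and Continuous Covariates

Theorem 3.2 applies to marginal indicators, stratum indicators, continuous covariates, their products, and any combination with finite second moments. Dependence and prevalences are unrestricted. If $\pi=1/2$ and $n/r\to\alpha<\infty$, it gives $\liminf V_n\ge v(2\alpha\log2)$. This bound exceeds $0.23$, $0.10$ and $0.023$ for $r\sim2n$, $r\sim n$ and $r\sim n/2$, respectively.

### 5.2 Features That Can Be Balanced Exactly

Let $\pi$ be an algebraic integer of degree $m$. For every large $q$, there is a 3-regular graph with $2q$ vertices and girth at least $c\log q$ (Erdős and Sachs, 1963). Orient each of its $3q$ edges $e$ from $e^-$ to $e^+$.

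The gradients $\nabla f(e)=f(e^+)-f(e^-)$ of functions on the vertices form a subspace of $\mathbb R^{3q}$ of dimension at most $2q$. Choose a $q\times3q$ matrix $W$ with orthonormal rows that annihilates this subspace, and let $W_e$ denote its columns.

Let $X=(e,j,\varsigma)$ be uniform over edges $e$, levels $j\in\{0,\dots,m-1\}$ and signs $\varsigma=\pm1$. Define
$$\phi(X)=a\sqrt{3q}\;\varsigma\,\pi^jW_e,\qquad a^{-2}=m^{-1}\sum_{j<m}\pi^{2j}.\tag{5.1}$$
Then $\mathbb E\phi(X)=0$, $\Sigma=I_q$ and $\|\phi(X)\|^2\le3mq$. These are the features of Theorem 4.2(ii). The balancing assignment is found by shortest path computations.

## 6 Conclusion

The table summarizes the smallest possible mean squared imbalance when $q=\Omega(n)$.

| Allocation ratio | Assumptions 1 and 2 | Assumptions 1–3 |
|---|---|---|
| Not an algebraic integer | $\asymp nq$ | $\asymp nq$ |
| Algebraic integer | Can tend to $0$ for $n\ge Cq$ | $\asymp nq$ |

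Under equal allocation, Theorem 3.2 is explicit and covers every rank $r\ge2$. We have proved its sharpness only in the range of Theorem 3.3, and we do not claim that its constant is attained at fixed $n/q$. The optimal exponent in Theorem 4.1 for $\pi\ne1/2$ also remains to be found.

---

# SUPPLEMENTARY MATERIAL

## A Proofs for Equal Allocation

### A.1 Proofs of Theorems 3.1 and 3.2

Fix $n$, the feature law and $B$. Let $\xi_i=B^{1/2}\phi_i$ be an infinite i.i.d. sequence, and put $\Gamma=\mathbb E[\xi_1\xi_1^\top]$ and $n_j=2^jn$. For a finite index set $A$, write $S_A=\sum_{i\in A}\epsilon_i\xi_i$. With $\mathbb E_\epsilon$ denoting the average over uniform signs, define
$$G_j(A)=\mathbb E_\epsilon\exp\{-2^{-j-1}\|S_A\|^2\},\qquad u_j(m)=-\mathbb E\log G_j([m]).$$
Then $0\le u_{j+1}(m)\le u_j(m)<\infty$ and $u_j(1)=2^{-j-1}\operatorname{tr}\Gamma$.

The Gibbs variational formula states that
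$$-\log G_0(A)=\min_Q\big\{\tfrac12\mathbb E_Q\|S_A\|^2+\mathrm{KL}(Q\,\|\,\mathrm{uniform})\big\},\tag{A.1}$$
where $Q$ ranges over laws on $\{\pm1\}^A$. Taking $\epsilon_i=2T_i-1$ shows that $U:=u_0(n)\le R$.

**Lemma A.1.**

(a) $u_j(m+m')\le u_j(m)+u_j(m')$.

(b) $u_0(2n-2)\le2u_0(n)$.

(c) If $K\sim\mathrm{Bin}(m,1/2)$ and $\mathcal K\subset\{0,\dots,m\}$ is nonempty, then
$$u_{j+1}(m)\le\tfrac12\mathbb E[u_j(K)+u_j(m-K)\mid K\in\mathcal K]-\tfrac12\log\mathbb P(K\in\mathcal K).$$

(d) If $N_j=n_j$, or if $N_j$ is Poisson with mean $n_j$, then
$$\liminf_{j\to\infty}\mathbb E\,u_j(N_j)\ge\tfrac12\log\det(I+n\Gamma).$$

*Proof.* (a) Let $A,A'$ be disjoint. By symmetry of $S_{A'}$, the cross term in $G_j(A\cup A')$ can be replaced by $\cosh(2^{-j}S_A^\top S_{A'})\ge1$. Hence $G_j(A\cup A')\ge G_j(A)G_j(A')$.

(b) Take disjoint sets $A,A'$ of size $n-1$ and a further index $0$. By symmetry, $G_0(A\cup\{0\})=\mathbb E_\epsilon\exp(-\|\xi_0+S_A\|^2/2)$. Draw signs on $A$ from the Gibbs law of this expression, and draw signs on $A'$ in the same way, conditionally independently.

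Given $\xi_0$, the vectors $\xi_0+S_A$ and $\xi_0+S_{A'}$ are i.i.d., so their expected inner product is nonnegative. Thus
$$\mathbb E\|S_A-S_{A'}\|^2\le\mathbb E\|\xi_0+S_A\|^2+\mathbb E\|\xi_0+S_{A'}\|^2 .$$
Reverse the signs on $A'$ and use the resulting product law in (A.1) for $A\cup A'$. The relative entropies add, which proves (b).

(c) Let $\epsilon,\epsilon'$ be independent uniform sign vectors on $[m]$. The set $A=\{i:\epsilon_i=\epsilon_i'\}$ is uniform and independent of $\epsilon$. The two signed sums are $S_A+S_{A^c}$ and $S_A-S_{A^c}$. The parallelogram law therefore gives
$$G_{j+1}([m])^2=2^{-m}\sum_{A\subset[m]}G_j(A)\,G_j(A^c).$$
Keep the terms with $|A|\in\mathcal K$, take logarithms, apply Jensen's inequality, and take expectations.

(d) By Jensen's inequality, $\mathbb E\,u_j(N_j)\ge-\log\mathbb E\exp(-\|2^{-j/2}S_{[N_j]}\|^2/2)$. As $j\to\infty$, $2^{-j/2}S_{[N_j]}$ converges weakly to $\mathcal N(0,n\Gamma)$. The integrand is bounded and continuous, and its Gaussian mean is $\det(I+n\Gamma)^{-1/2}$. ∎

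*Proof of Theorem 3.1.* Consider the Poisson case first. Splitting a Poisson variable with mean $n_{j+1}$ binomially produces two Poisson variables with mean $n_j$. By Lemma A.1(c) with $\mathcal K=\{0,\dots,m\}$, the sequence $\mathbb E\,u_j(N_j)$ is nonincreasing. By (A.1), its first term is at most $R$. Lemma A.1(d) finishes this case.

For fixed $n$, we reach the same limit in three steps.

*Step 1: a crude bound for even sizes.* Every integer at least $n^2$ is a nonnegative integer combination of $n$ and $n-1$. Hence Lemma A.1(a) and (b) give $u_j(m)\le mU$ for every even $m\ge2n^2$.

Let $j_0$ be the least $j$ with $n_j\ge2n^2+2$. Then $n_{j_0}$ is even, $10\le n_{j_0}\le5n^2$, and
$$u_{j_0}(n_{j_0}\pm2)\le6n^2U .$$

*Step 2: even sizes near $n_j$.* We claim that, for $j\ge j_0$ and integers $|d|\le2^{j-j_0}$,
$$u_j(n_j+2d)\le U+6n^2U|d|2^{j_0-j}+\sum_{l=1}^j\log n_l .\tag{A.2}$$
For $d=0$, apply Lemma A.1(c) repeatedly, starting at level $0$, with $\mathcal K=\{n_j\}$. This event has probability at least $1/(n_{j+1}+1)\ge n_{j+1}^{-2}$. Together with Step 1, this proves (A.2) at level $j_0$.

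To pass from $j$ to $j+1$, write $d=d'+d''$ with $d'=\lfloor d/2\rfloor$. Then $|d'|+|d''|=|d|$ and $|d'|,|d''|\le2^{j-j_0}$. Put $m=n_{j+1}+2d\le2n_{j+1}$. The value $n_j+2d'$ is within one of $m/2$, so its binomial probability is at least $1/\{2(m+1)\}\ge n_{j+1}^{-2}$. Lemma A.1(c) with $\mathcal K=\{n_j+2d'\}$ completes the induction.

*Step 3: windows.* Let $j_1>j_0$ be the least $j$ with $n_j^{1/3}\ge120n^4(1+U)$. For $j\ge j_1$, define
$$W_j=\big\{m:|m-n_j|\le2\lceil3n_j^{2/3}\rceil\big\}.$$
Let $a_j$ be the maximum of $u_j$ over the even elements of $W_j$, and $b_j$ its maximum over all of $W_j$.

If $n_{j_1}+2d\in W_{j_1}$, then
$$|d|2^{j_0-j_1}\le20n^2n_{j_1}^{-1/3}\le\{6n^2(1+U)\}^{-1}.$$
So (A.2) gives $a_{j_1}\le U+C\log^2(n+U)$.

If $m\in W_{j+1}$, then $|m/2-n_j|\le5n_j^{2/3}$. Hence $K$ and $m-K$ both lie in $W_j$ whenever $|K-m/2|\le n_j^{2/3}$. By Chebyshev's inequality, this fails with probability at most $n_j^{-1/3}$. Also, $K$ is even with probability $1/2$. Lemma A.1(c) now yields
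$$a_{j+1}\le a_j+\tfrac12\log2+Cn_j^{-1/3},\qquad b_{j+1}\le b_j+Cn_j^{-1/3}.$$
The endpoints of $W_j$ are even, so Lemma A.1(a) also gives $b_j\le a_j+2^{-j-1}\operatorname{tr}\Gamma$.

Use the recursion for $a_j$ for $\lceil\log_2(1+\operatorname{tr}\Gamma)\rceil$ steps. Then pass to $b_j$, at a cost of at most one, and use its recursion thereafter. Since $\sum_jn_j^{-1/3}\le C$, we obtain
$$\limsup_{j\to\infty}u_j(n_j)\le U+C\log^2(n+U)+\tfrac12\log(1+\operatorname{tr}\Gamma).$$
Combine this with Lemma A.1(d) and $U\le R$. Finally, $\det(I+n\Gamma)=\det(I+nB\Sigma)$ and $\operatorname{tr}\Gamma=\operatorname{tr}(B\Sigma)$. ∎

*Proof of Theorem 3.2.* We may assume $V_n<1$. For $w\in(V_n,1)$, take $B=(w^{-1}-1)\Sigma^+/n$. Then
$$R\le\mathcal I_n+\tfrac r2(1-w)\le n+r,\qquad\det(I+nB\Sigma)=w^{-r},\qquad1+\operatorname{tr}(B\Sigma)\le r/w .$$
Theorem 3.1 gives $(r-1)\psi(w)\le2\mathcal I_n+C\log^2(n+r)$. Let $w\downarrow V_n$. The second inequality follows from $v(x)\ge e^{-1-x}$ and $\mathcal I_n\le n\log2$. ∎

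### A.2 Proof of Theorem 3.3

(i) Fix $\varepsilon\in(0,1)$ and put $w=(1+\varepsilon)v_n$. If $w\ge1$, use CR. Otherwise, let $L=\lfloor e^{h_n}\rfloor$ and
$$p=\mathbb P(\chi_q^2\le qw)\ge cq^{-1/2}e^{-q\psi(w)/2}.$$
Since $\psi(v_n)-\psi(w)\ge\log(1+\varepsilon)-\varepsilon/(1+\varepsilon)>0$, for large $n$ we have
$$2^np\ge Lp\ge e^{c_\varepsilon q}.\tag{A.3}$$

Let $\Phi=(\phi_1,\dots,\phi_n)$. Draw $L$ independent uniform sign vectors, and let $Z$ count those with $\|\Phi\epsilon\|^2\le nqw$. Then $\mathbb EZ=Lp$.

Consider two sign vectors with overlap $\rho=\epsilon^\top\epsilon'/n$, and let $p_\rho$ be the probability that both are counted. For $|\rho|<1$, the density of $(x,y)=(\Phi\epsilon,\Phi\epsilon')/\sqrt n$ relative to two independent standard normal vectors is
$$(1-\rho^2)^{-q/2}\exp\left\{\frac{2\rho x^\top y-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\right\}.$$
Only the region $\|x\|^2,\|y\|^2\le q$ matters. Put $k=n(1-|\rho|)/2$ and distinguish three cases.

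- **$|\rho|\le1/2$.** Average over the direction of $y$, using $\mathbb Ee^{a^\top\theta}\le e^{\|a\|^2/(2q)}$ for $\theta$ uniform on the sphere. This gives $p_\rho\le p^2e^{2q\rho^2}$. Moreover, $\mathbb Ee^{2q\rho^2}\le(1-4q/n)^{-1/2}\to1$.
- **$q^2/n<k<n/4$.** The exponent is at most $q/2$ and $1-\rho^2\ge3k/n$. So $p_\rho\le p^2(n/q)^q=p^2e^{o(n)}$. This case has probability at most $2e^{-n/8}$.
- **$k\le q^2/n$.** This case has probability at most $2^{1-n}(en^2/q^2)^{q^2/n}=2^{-n}e^{o(q)}$. Since $p_\rho\le p$, it contributes $o(p^2)$ by (A.3).

Thus $\mathbb EZ^2\le\{1+o(1)\}(\mathbb EZ)^2$, and $\mathbb P(Z>0)\to1$. Hence there is a deterministic list $\epsilon^1,\dots,\epsilon^L$ for which $f(\Phi)=\min_l\|\Phi\epsilon^l\|$ has median at most $\sqrt{nqw}$.

The function $f$ is $\sqrt n$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}f\le n$. Therefore $(\mathbb Ef^2)^{1/2}\le\sqrt{nqw}+2\sqrt n$.

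Multiply every vector in the list coordinatewise by one uniform random sign vector, and choose the best candidate. By symmetry of $\Phi$, the law of $f$ is unchanged. Each assignment has conditional probability at most $L2^{-n}$, so $\mathcal I_n\le h_n$. Since $qw\to\infty$,
$$V_n=\mathbb Ef^2/(nq)\le\{1+o(1)\}w .$$
Let $\varepsilon$ tend to zero slowly.

(ii) For large $n$, $2h_n/q\le\log(1/v_n)\le\log q$. The argument of $v$ in Theorem 3.2 is therefore at most $2h_n/q+o(1)$. The function $\log(1/v)$ is the inverse of the increasing convex function $y\mapsto e^{-y}-1+y$, so it is subadditive. Hence $v(x+x')\ge v(x)v(x')$, and the claim follows. ∎

## B Proof of Theorem 4.1

Constants in this section depend only on $\pi$, $\lambda_0$ and $M_4$.

*Step 1: reductions.* Diagonalize $\Sigma$. Among the $r$ nonzero coordinates, keep the $\min(r,n)$ with the smallest mean squared imbalance. This does not increase the imbalance per coordinate. We may thus assume that $q=r\le n$, $\Sigma\succeq\lambda_0I$ and $\limsup n/q\le\max(1,\alpha)$. Assumption 3 gives $\|\Sigma\|_{\rm op}\le\sqrt{M_4}$ and $\mathbb E\|\phi_1\|^4\le M_4q^2$.

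Apply a uniform random permutation to the pairs $(\phi_i,T_i)$. They become exchangeable, the $\phi_i$ remain i.i.d., and $\Lambda_n$ is unchanged. Write $y_i=(T_i-\pi)\phi_i$.

Fix $s>0$. Suppose that, along a subsequence, $\mathbb E\|\Lambda_n\|^2\le snq$ and $n/q\to a\in[1,\max(1,\alpha)]$. It suffices to prove $s\ge e^{-Ca}$.

*Step 2: an information bound.* Let $\zeta\sim\mathcal N(0,I_q)$ be independent of everything else, and put
$$Y=\Lambda_n+\sqrt{sn}\,\zeta,\qquad L_k=\frac knY-\sum_{i\le k}y_i .$$
We have $\mathrm{MI}(\Lambda_n;Y)\le\mathbb E\|\Lambda_n\|^2/(2sn)\le q/2$. The vector $L_k$ is a function of $(T,Y,\phi_1,\dots,\phi_k)$. By independence of the $\phi_i$ and the chain rule,
$$\sum_{k<n}\mathrm{MI}(\phi_{k+1};L_k)\le\mathrm{MI}(\phi_1,\dots,\phi_n;T,Y)\le n\log2+q/2 .\tag{B.1}$$

The Paley–Zygmund and Markov inequalities give constants $c_1,C_1,p_0>0$ with
$$\mathbb P(c_1q\le\|\phi_1\|^2\le C_1q)\ge2p_0 .$$
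Put $\kappa=c_1\min(\pi,1-\pi)/4$ and
$$\mathcal E=\{(x,u):\|x\|^2\le C_1q,\ |u^\top x|\ge\kappa q\}.$$
Let $m=n-k$ satisfy $sn\le m\le\delta q$, where $\delta\le1/2$ is a small constant. In particular, $k\ge n/2$. We compare the probability of $\mathcal E$ under the joint law of $(\phi_{k+1},L_k)$ and under the product of its marginals.

*Step 3: the joint law.* For $j\ne k+1$, let $b_j=y_j^\top\phi_{k+1}$, and let $\bar b$ be the average of these $n-1$ numbers. Direct calculation gives
$$L_k^\top\phi_{k+1}=\frac kn(T_{k+1}-\pi)\|\phi_{k+1}\|^2-\frac kn\bar b+\sum_{j>k+1}(b_j-\bar b)+\frac kn\sqrt{sn}\,\zeta^\top\phi_{k+1}.$$
The $b_j$ are exchangeable, and $\mathbb Eb_j^2\le\operatorname{tr}\Sigma^2\le M_4q$. By the variance formula for sampling without replacement, the third term has second moment at most $mM_4q$. The second and fourth terms also have second moment at most $Cmq$.

The first term has absolute value at least $2\kappa q$ when $\|\phi_{k+1}\|^2\ge c_1q$. For small $\delta$, Chebyshev's inequality therefore gives
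$$\mathbb P\{(\phi_{k+1},L_k)\in\mathcal E\}\ge2p_0-Cm/q\ge p_0 .$$

*Step 4: the product law.* Fix $x$ with $\|x\|^2\le C_1q$. Let $a_j=y_j^\top x$, with average $\bar a$. Then
$$L_k^\top x=\sum_{j>k}(a_j-\bar a)+\frac kn\sqrt{sn}\,\zeta^\top x .$$
We have $|a_j|\le|\phi_j^\top x|$. The latter variables are i.i.d. with fourth moment at most $M_4C_1^2q^2$. By the Chebyshev and Markov inequalities, outside a permutation-invariant event of probability $O_s(1/n)$,
$$n^{-1}\sum_ja_j^2\le2\sqrt{M_4}\,C_1q,\qquad\max_j|a_j|\le m .$$

Given the unordered values $a_j$, the first term of $L_k^\top x$ is a centered sum of $m$ draws without replacement. Its moment generating function is at most that for draws with replacement (Hoeffding, 1963, Theorem 4). Bernstein's inequality thus bounds the probability that its absolute value reaches $\kappa q/2$ by $2e^{-cq/m}$.

The second term is normal with variance at most $C_1mq$, so it satisfies the same bound. Since $q/m\le1/s$, the product law gives $\mathcal E$ probability at most
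$$4e^{-cq/m}+O_s(1/n)\le5e^{-cq/m}$$
for large $n$, uniformly in $m$.

*Step 5: conclusion.* For any event, $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\{1/Q(\mathcal E)\}-\log2$. After decreasing $\delta$, Steps 3 and 4 give
$$\mathrm{MI}(\phi_{k+1};L_k)\ge c_2q/m\qquad(sn\le m\le\delta q).$$
If $sa\ge\delta$, we are done. Otherwise, sum over $m$ in (B.1) and let $n\to\infty$ to obtain
$$c_2\log\{\delta/(sa)\}\le a\log2+1/2 .$$
Since $a\ge1$, this implies $s\ge e^{-Ca}$. ∎

## C Proof of Theorem 4.2

### C.1 Ratios That Are Not Algebraic Integers

Let $H_j=\mathbb Z+\mathbb Z\pi+\dots+\mathbb Z\pi^j$.

**Lemma C.1.** Suppose that $\pi$ is not an algebraic integer, and let $\varepsilon>0$. There are integers $b\ge2$, $d\ge1$ and numbers $\omega_j\in\pi^j+H_{j-1}$, $j\in[d]$, such that:

(a) $k\pi^{j+1}\notin H_j$ for all $j\ge0$ and all integers $0<|k|<b$;

(b) $D=b^d$ satisfies $D^\varepsilon\ge2$, and the set
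$$F=\Big\{\sum_{j=1}^d\omega_j(t_j-\pi z_j):t_j,z_j\in\{0,\dots,b-1\}\Big\}$$
satisfies $|F+F|\le D^{1+\varepsilon}$.

*Proof.* If $\pi$ is transcendental, take $\omega_j=\pi^j$. Then (a) is immediate and $|F+F|\le(4b)^{d+1}$. Choose $b=d$ large.

Now let $\pi$ be algebraic of degree $m$, and let $b\ge2$ be the leading coefficient of its primitive minimal polynomial. Gauss's lemma gives (a). It follows that $[H_{j+1}:H_j]=b$ for $j\ge m-1$.

On $\mathbb Q(\pi)$, let $|x|_*$ be the largest modulus of the images of $x$ under the complex embeddings. This norm is submultiplicative, and $H_{m-1}$ is a full lattice in the $m$-dimensional real space $\mathbb Q(\pi)\otimes\mathbb R$. Let $\varrho$ be its covering radius.

The group $\mathbb Z[\pi]/H_{m-1}$ is infinite, so $\mathbb Z[\pi]$ has infinitely many points of norm at most $\varrho$. Two of them differ by some $\beta\ne0$ with $|\beta|_*\le1/2$. Say $\beta\in H_h$. For each $l$, every element of $\mathbb Q(\pi)$ is within $2^{-l}\varrho$ of $\beta^lH_{m-1}\subset H_{m-1+lh}$. We can therefore choose $\omega_j\in\pi^j+H_{j-1}$, for all $j\ge1$, with $\sum_j|\omega_j|_*<\infty$.

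Now $F+F$ lies in $H_{d+1}$ and in a ball whose radius does not depend on $d$. For $d\ge m$, the group $H_{d+1}$ is a union of at most $b^{d+1}$ cosets of $H_{m-1}$. Each coset has boundedly many points in the ball. Thus $|F+F|\le Cb^{d+1}$, and (b) holds for large $d$. ∎

**Lemma C.2.** Suppose that $\pi$ is not an algebraic integer, and let $\kappa\in(0,1]$. There is $\eta>0$ such that, for all large $N$ and every orthogonal projection $P$ on $\mathbb R^N$ of rank at least $\kappa N$,
$$\delta:=2^{-N}\sum_{z\in\{0,1\}^N}\ \min_{t\in\{0,1\}^N}\|P(t-\pi z)\|\ \ge\ \eta\sqrt N .$$

*Proof.* Apply Lemma C.1 with $\varepsilon=\kappa/50$. We construct two large subsets of $F^N$. The image of the first under $P$ is small, and the image of the second is separated.

*The first set.* For $z\in\{0,\dots,b-1\}^N$, let $t(z)$ minimize $\|P(t-\pi z)\|$ over $t\in\{0,\dots,b-1\}^N$.

A uniform $z$ is a sum of $b-1$ dependent vectors, each uniform on $\{0,1\}^N$. To see this, place $z_i$ ones at random in $b-1$ slots, independently for each $i$. The triangle inequality then gives $\mathbb E\|P\{t(z)-\pi z\}\|\le b\delta$.

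Consider the map
$$(z^1,\dots,z^d)\longmapsto y=\sum_{j=1}^d\omega_j\{t(z^j)-\pi z^j\}\in F^N .$$
It is injective. Indeed, for two distinct inputs, let $j$ be the largest index at which they differ. In some coordinate, the outputs differ by an element of $k\pi^{j+1}+H_j$ with $0<|k|<b$. By Lemma C.1(a), this element is nonzero.

Consequently $|F|\ge D$. By Markov's inequality, there is also a set $\mathcal Y\subset F^N$ with
$$|\mathcal Y|\ge D^N/2,\qquad\|Py\|\le\Delta:=2b\delta\sum_{j=1}^d|\omega_j|\quad(y\in\mathcal Y).$$

*The second set.* We use the restricted invertibility theorem of Spielman and Srivastava (2012), with parameter $1/2$. For a nonzero matrix $A$ with $N$ columns, it gives a set $J$ of at least $\lfloor\|A\|_F^2/(4\|A\|_{\rm op}^2)\rfloor$ columns such that $\|Ax\|\ge\|A\|_F\|x\|/(2\sqrt N)$ for all $x$ supported on $J$.

For $A=P$ and large $N$, we obtain $s:=|J|\ge\kappa N/8$ and $\|Px\|\ge\sqrt\kappa\,\|x\|/2$ for such $x$.

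Choose a maximal set $\mathcal C\subset F^J$ with pairwise Hamming distances greater than $s/2$, and extend its elements by zero. A Hamming ball of radius $s/2$ has at most $2^s|F|^{s/2}$ points, so
$$|\mathcal C|\ge2^{-N}D^{\kappa N/16}.$$
Let $g$ be the least gap between distinct elements of $F$. Distinct $x,x'\in\mathcal C$ satisfy $\|P(x-x')\|\ge g\kappa\sqrt N/8$.

*Counting.* Suppose that $2\Delta<g\kappa\sqrt N/8$. Then the sums $x+y$, with $x\in\mathcal C$ and $y\in\mathcal Y$, are distinct elements of $(F+F)^N$. Hence
$$2^{-N-1}D^{N+\kappa N/16}\le D^{(1+\varepsilon)N}.$$
Since $2\le D^\varepsilon$, this gives $\kappa/16\le3\varepsilon$, a contradiction. Therefore $\Delta\ge g\kappa\sqrt N/16$. As $g$, $b$ and the $\omega_j$ depend only on $\pi$ and $\kappa$, the lemma follows. ∎

*Proof of Theorem 4.2(i).* Draw $N=2n$ units, and put $\Phi=(\phi_1,\dots,\phi_N)$ and $K=\Phi^\top\Phi$. By Assumption 2 and $N=O(q)$,
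$$\mathbb E\operatorname{tr}K\ge cNq,\qquad\operatorname{Var}(\operatorname{tr}K)=O(Nq^2),$$
$$\mathbb E\operatorname{tr}K^2\le N\,\mathbb E\|\phi_1\|^4+N^2\lambda_1^2q=O(Nq^2).$$
For large $n$, with probability at least $1/2$, we thus have $\operatorname{tr}K\ge2c_1Nq$ and $\operatorname{tr}K^2\le C_1Nq^2$.

On this event, the eigenvalues of $K$ that are at least $c_1q$ sum to at least $c_1Nq$. By the Cauchy–Schwarz inequality, there are at least $c_1^2N/C_1$ of them. Let $P$ project onto their eigenspaces, so that $\|\Phi x\|\ge\sqrt{c_1q}\,\|Px\|$ for all $x$.

The minimum in Lemma C.2 is a 1-Lipschitz function of $z$. Flipping randomly chosen coordinates couples a uniform $z$ to a uniform $z'$ with exactly $n$ ones, with $\mathbb E\|z-z'\|\le N^{1/4}$. The average of the minimum over $z'$ is therefore at least $\eta\sqrt N-N^{1/4}$.

Apply the procedure to the $n$ units selected by $z'$, which form an i.i.d. sample. Its imbalance vector is $\Phi(t-\pi z')$ for some $t\in\{0,1\}^N$. Hence
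$$\mathbb E\|\Lambda_n\|\ge\tfrac12\sqrt{c_1q}\,(\eta\sqrt N-N^{1/4}),$$
and Jensen's inequality gives $\mathbb E[\mathrm{Imb}_n]=\Omega(nq)$. ∎

### C.2 Algebraic Integers

*Proof of Theorem 4.2(ii).* Use the features (5.1). Constants depend only on $\pi$. Since $\pi$ is an algebraic integer, there are integers $A_{lj}$ with $\pi\cdot\pi^j=\sum_{l<m}A_{lj}\pi^l$ for $j<m$.

Call $(e,j)$ the type of a unit. Let $D_{ej}$ be the sum of the signs $\varsigma_i$ over units of this type, and let $y_{ej}$ be the same sum over the treated ones. Put $h_{el}=\sum_jA_{lj}D_{ej}$, which is an integer. Then
$$\Lambda_n=a\sqrt{3q}\sum_{l<m}\pi^l\sum_e(y_{el}-h_{el})W_e .$$
Thus $\Lambda_n=0$ if $e\mapsto y_{el}-h_{el}$ is a gradient for each $l$.

*Step 1: difference constraints.* Put $\varepsilon=\min(\pi,1-\pi)/2$, and call the first $n'=\lfloor\varepsilon n\rfloor$ units the reserve. Let $N_{el}^\pm$ count the reserve units with covariate $(e,l,\pm1)$. For each $l$, we seek an integer function $f_l$ on the vertices such that
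$$-N_{el}^-\le h_{el}+\nabla f_l(e)\le N_{el}^+\qquad\text{for all }e.\tag{C.1}$$

Give the arc $e^-\to e^+$ length $N^+_{el}-h_{el}$, and give the reverse arc length $N^-_{el}+h_{el}$. Suppose that no directed cycle has negative length. Join an extra vertex to all vertices by arcs of length zero. The shortest path distances from it are integers and solve (C.1).

*Step 2: negative cycles are unlikely.* Going along one edge and back has nonnegative length. Every other simple directed cycle has $L\ge c\log q$ edges.

The length of such a cycle is a sum $\sum_{i\le n}Z_i$ of independent contributions from the units. These satisfy $|Z_i|\le K:=1+\max|A_{lj}|$. Moreover, $Z_i=0$ unless the edge of unit $i$ is on the cycle, which has probability $L/(3q)$. The terms $h_{el}$ have mean zero, so $\sum_i\mathbb EZ_i=n'L/(6mq)$. For $0<\theta\le1/K$,
$$\mathbb P\Big(\sum_iZ_i<0\Big)\le\exp\Big\{-\frac{\theta n'L}{6mq}+\frac{\theta^2K^2nL}{3q}\Big\}.$$
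For a small constant $\theta$, this is at most $e^{-cnL/q}$.

There are at most $2q\,3^L$ directed cycles with $L$ edges. Sum over $L\ge c\log q$ and over $l$. For $n\ge Cq$, the probability that (C.1) is unsolvable for some $l$ is at most $q^{-cn/q}$.

*Step 3: the assignment.* Set $y_{el}=h_{el}+\nabla f_l(e)$. Treat $|y_{el}|$ reserve units of type $(e,l)$ whose sign is that of $y_{el}$, as (C.1) allows. This gives $\Lambda_n=0$ with at most $\varepsilon n\le\pi n$ units treated.

Hoeffding's inequality and a union bound over the signs of the $D_{el}$ give
$$\mathbb P\Big(\sum_{e,l}|D_{el}|>\varepsilon n\Big)\le2^{3mq}e^{-\varepsilon^2n/2}\le e^{-cn}\qquad(n\ge Cq).$$
Outside this event, all but $\sum_{e,l}|D_{el}-y_{el}|\le2\varepsilon n\le(1-\pi)n$ of the untreated units can be matched into pairs of the same type and opposite signs. Treating a pair leaves $\Lambda_n$ unchanged. We treat pairs until the group size is within one of $\pi n$.

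If either step fails, use CR, under which the conditional mean of $\mathrm{Imb}_n$ is at most $3mnq/4$. The total failure probability is at most $q^{-cn/q}+e^{-cn}$. For $n\ge Cq$, decreasing $c$ and increasing $C$ absorbs the factor $nq$ and gives both stated bounds. ∎
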